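\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mfR}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\TRP}{T_{\mathrm{RP}}}
\newcommand{\define}{\triangleq}

\begin{document}

\title{A Short Proof of Asymptotic Optimality in Bayesian Quickest Detection of Propagating Spatial Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An event that spreads across a sensor network can be detected by raising an alarm once the posterior probability of no change is at most the tolerated false alarm probability $\alpha$. Halme, Nitzan, and Koivunen proved that this procedure asymptotically minimizes the average detection delay (ADD) as $\alpha\to0$, and determined the minimal ADD to first order. Their proof rests on the general asymptotic theory of change-point detection. In this paper, a short and self-contained proof is given. Markov's inequality and the memorylessness of the prior show that the procedure is within $1/\rho$ time slots of the minimal ADD, where $\rho$ is the parameter of the geometric prior. This holds for every $\alpha$ and every post-change model. The same inequality, applied to a constant stopping time, reduces the ADD formula to bounded convergence. No separate lower bound for competing procedures is needed, and the rate-of-convergence assumption of the original theorem is removed.
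\end{abstract}

\section{Introduction}

Quickest detection is the problem of noticing a change in a data stream soon after it happens, while rarely raising a false alarm. In sensor networks, the change is often caused by a radio wave, a pollutant, or an epidemic that starts at an unknown point and reaches different sensors at different times. For i.i.d.\ observations and a geometric prior, Shiryaev \cite{SHIRYAEV} showed that a threshold test on the posterior probability of the change is exactly optimal. A propagating event does not produce i.i.d.\ data, and one then asks how much is lost by using the threshold test anyway. A recent survey of multi-sensor quickest detection is \cite{SURVEY}.

In \cite{RAGHAVAN}, this question was studied for a change that moves along a sensor array. In \cite{HNK}, Halme, Nitzan, and Koivunen considered an event that expands radially from one of $M$ possible origins and is observed by mobile sensors. They named the threshold test the radial propagation (RP) procedure. Their main optimality theorem \cite[Thm.~4]{HNK} states that it minimizes the average detection delay (ADD) to first order as the bound $\alpha$ on the probability of false alarm (PFA) vanishes, and gives a formula for the minimal ADD. It assumes a strong law for the log-likelihood ratios and a condition on the rate of convergence. The proof compares the RP procedure with the minimum of $M$ auxiliary stopping times, and takes both the lower and the upper bound on the delay from Tartakovsky and Veeravalli \cite{TV}.

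The closest other work is due to Tartakovsky. In \cite{T17}, the theory of \cite{TV} was streamlined and its rate condition was weakened to complete convergence. For a single post-change model with independent log-likelihood increments, the rate condition was removed by a blocking argument \cite[Thm.~3.3]{T17}. In \cite{T19}, mixtures over an unknown post-change parameter were treated under complete convergence. These proofs have two parts. A change of measure, combined with control of the running maximum of the log-likelihood ratio, bounds the delay of every admissible procedure from below. Estimates for the left tail of the log-likelihood ratio then bound the delay of the threshold test from above.

In this paper, both parts are replaced by one elementary inequality. In any time slot where a competitor has stopped and the RP procedure has not, the posterior probability of no change exceeds $\alpha$. The expected number of such slots is therefore at most $1/\alpha$ times the expected time by which the competitor stops early. For a geometric prior with parameter $\rho$, that expected time is at most $\alpha/\rho$. This observation gives the following results:
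\begin{itemize}
\item For every $\alpha$, the ADD of the RP procedure exceeds the minimum by at most $1/\rho$. We are not aware of an earlier statement of this bound.
\item Both conclusions of \cite[Thm.~4]{HNK} are proved from the strong law alone. Only textbook probability is used, and no result on change-point detection is imported.
\item First-order optimality is extended to random propagation and arbitrary sensor trajectories, where a strong law need not hold.
\end{itemize}

Two of the ingredients are known. The proportionality between expected earliness and PFA under a memoryless prior is familiar from work on the expected miss criterion \cite{KARATZAS,BDK}. Reading the almost sure growth of a stopping time from the decay rate of a posterior probability is a standard step in sequential testing and change diagnosis \cite{BAUM,DPY}.

Section~\ref{sec:model} recalls the model. The comparison inequality is proved in Section~\ref{sec:comparison} and applied in Section~\ref{sec:radial}. Section~\ref{sec:rare}, on which nothing else depends, comments on the separate claim in \cite{HNK} about the limit $\rho\to0$. Section~\ref{sec:conclusion} concludes.

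\subsection*{Notation}
We follow the notation of \cite{HNK}, except that $\pi_{n,0}$ is shortened to $\pi_n$. Thus $\mathbb{N}_0=\{0,1,\ldots\}$, $[M]=\{0,\ldots,M-1\}$, and $x^+=\max\{x,0\}$. In addition, $x\wedge y=\min\{x,y\}$ and $\one\{\cdot\}$ is an indicator. Sums with no stated range run over $\mathbb{N}_0$.

\section{Model and problem formulation}\label{sec:model}

The model is that of \cite[Sec.~II]{HNK}. The change point $t$ has the prior
\begin{equation*}
\Prob(t=k)=\rho(1-\rho)^k,\quad k\in\mathbb{N}_0,
\end{equation*}
with $\rho\in(0,1)$, and we set $d\define|\log(1-\rho)|$. The radius $R_n$ of the event is $0$ for $n<t$, and $R_t=1$. In each later slot it grows by one with probability $\rho_1\in(0,1]$, until it reaches a value $\mfR$ at which the whole domain is exposed. The origin $O$ is uniform on $\{o_0,\ldots,o_{M-1}\}$ and independent of $t$ and the radii.

In slot $n\geq1$, the sensors occupy a known finite set $\mathcal{A}_n\subset\mathbb{R}^2$, which may be empty. Given the origin and the radii, the observations $X_n^{(a)}$, $a\in\mathcal{A}_n$, $n\geq1$, are independent. The density of $X_n^{(a)}$ is $f_1^{(a,O)}$ if $\lVert a-O\rVert<R_n$, and $f_0$ otherwise. Let $\mF_n$ be generated by the observations up to slot $n$, with $\mF_0$ trivial. Let $\Prob_\infty$ be the law under which all observations are i.i.d.\ with density $f_0$. Since only noise is observed before the change,
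\begin{equation}\label{eq:prechange}
\Prob(E\cap\{t>n\})=(1-\rho)^{n+1}\,\Prob_\infty(E),\quad E\in\mF_n.
\end{equation}

For a stopping time $T$ of $(\mF_n)$, define
\begin{equation*}
\ADD(T)\define\Ex[(T-t)^+],\qquad \PFA(T)\define\Prob(T<t).
\end{equation*}
For $\alpha\in(0,1)$, the admissible class is $\Delta_\alpha\define\{T:\PFA(T)\leq\alpha\}$. With $\pi_n\define\Prob(t>n\mid\mF_n)$, the RP procedure is
\begin{equation*}
\TRP\define\inf\{n\in\mathbb{N}_0:\pi_n\leq\alpha\}.
\end{equation*}

\section{Comparison with an arbitrary stopping time}\label{sec:comparison}

This section uses no property of the observations other than \eqref{eq:prechange}. We first record the classical false alarm bound, which is also \cite[Prop.~2]{HNK}.

\begin{proposition}\label{prop:pfa}
$\TRP\in\Delta_\alpha$.
\end{proposition}
\begin{proof}
$\PFA(\TRP)=\sum_n\Ex[\pi_n\one\{\TRP=n\}]\leq\alpha$.
\end{proof}

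The next lemma says that little delay is saved by interrupting the RP procedure with any admissible stopping time.

\begin{lemma}\label{lem:comparison}
For every $\alpha\in(0,1)$ and every $T\in\Delta_\alpha$,
\begin{equation*}
\ADD(\TRP)\leq\ADD(\TRP\wedge T)+\frac1\rho.
\end{equation*}
\end{lemma}
\begin{proof}
The delay of $\TRP$ is at most the delay of $\TRP\wedge T$ plus the number of slots $n$ with $T\leq n<\TRP$. In each such slot $\pi_n>\alpha$. Since $\{T\leq n\}\in\mF_n$, the expected number of these slots satisfies
\begin{align*}
\sum_n\Prob(T\leq n<\TRP)&\leq\frac1\alpha\sum_n\Ex[\pi_n\one\{T\leq n\}]\\
&=\frac1\alpha\sum_j\sum_{n\geq j}\Prob(T=j,\ t>n).
\end{align*}
By \eqref{eq:prechange}, the last summand equals $(1-\rho)^{n-j}\,\Prob(T=j,\ t>j)$. Hence the double sum is $\PFA(T)/\rho\leq\alpha/\rho$.
\end{proof}

Since $\ADD(\TRP\wedge T)\leq\ADD(T)$, Proposition~\ref{prop:pfa} and Lemma~\ref{lem:comparison} give
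\begin{equation}\label{eq:gap}
\ADD(\TRP)-\frac1\rho\leq\inf_{T\in\Delta_\alpha}\ADD(T)\leq\ADD(\TRP).
\end{equation}
The constant time $N\define\lfloor|\log\alpha|/d\rfloor$ is admissible, because $\PFA(N)=e^{-d(N+1)}\leq\alpha$. Lemma~\ref{lem:comparison} with $T=N$ shows that $\ADD(\TRP)$ is finite and that
\begin{equation}\label{eq:truncation}
\ADD(\TRP)-\frac1\rho\leq\ADD(\TRP\wedge N)\leq\ADD(\TRP).
\end{equation}

\section{Change-point detection for radial propagation}\label{sec:radial}

\subsection{Asymptotic optimality}

By \eqref{eq:gap} and \eqref{eq:truncation}, it remains only to evaluate the delay of the bounded stopping time $\TRP\wedge N$. Let $\rho_1=1$ and $H_{k,m}\define\{t=k,\ O=o_m\}$. The log-likelihood ratio of $H_{k,m}$ against $\Prob_\infty$, based on the data up to slot $n$, is
\begin{equation*}
Z_n^{k,m}\define\sum_{i=1}^{n}\ \sum_{\substack{a\in\mathcal{A}_i\\ \lVert a-o_m\rVert<i-k+1}}\log\frac{f_1^{(a,o_m)}(X_i^{(a)})}{f_0(X_i^{(a)})}.
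\end{equation*}
As in \cite{HNK}, assume that there are real numbers $q_m$ such that, for all $k\in\mathbb{N}_0$ and $m\in[M]$,
\begin{equation}\label{eq:slln}
\frac1nZ_{k+n}^{k,m}\longrightarrow q_m\quad\text{almost surely on }H_{k,m}.
\end{equation}

\begin{lemma}\label{lem:decay}
Suppose that $\rho_1=1$ and \eqref{eq:slln} holds. Then $q_m\geq0$. Moreover, almost surely on $\{O=o_m\}$, every $\pi_n$ is positive and
\begin{equation}\label{eq:decay}
\frac1n|\log\pi_n|\longrightarrow q_m+d.
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$, and write $H=H_{k,m}$, $Z_n=Z_n^{k,m}$, and $h_n=\Prob(H\mid\mF_n)$. Since $\Ex[e^{-Z_n}\mid H]\leq1$, Fatou's lemma excludes $q_m<0$. Almost surely on $H$, every $Z_n$ is finite by \eqref{eq:slln}, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
\pi_n=\frac{h_n}{\Prob(H)}\,(1-\rho)^{n+1}e^{-Z_n}.
\end{equation}
For every $\delta\geq0$,
\begin{equation*}
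\Prob(H\cap\{h_n\leq\delta\})=\Ex[h_n\one\{h_n\leq\delta\}]\leq\delta.
\end{equation*}
Take $\delta=0$, and then $\delta=n^{-2}$ with the Borel--Cantelli lemma. Almost surely on $H$, every $h_n$ is positive and $n^{-2}<h_n\leq1$ for all large $n$. Thus $\pi_n>0$, and taking logarithms in \eqref{eq:bayes} yields \eqref{eq:decay} on $H$. The countably many events $H_{k,m}$, $k\in\mathbb{N}_0$, cover $\{O=o_m\}$.
\end{proof}

\begin{Theorem}\label{thm:main}
Suppose that $\rho_1=1$ and \eqref{eq:slln} holds. Then
\begin{equation}\label{eq:ratio}
\lim_{\alpha\to0}\frac{\inf_{T\in\Delta_\alpha}\ADD(T)}{\ADD(\TRP)}=1,
\end{equation}
and, as $\alpha\to0$,
\begin{equation}\label{eq:formula}
\inf_{T\in\Delta_\alpha}\ADD(T)=\frac{1+o(1)}{M}\sum_{m=0}^{M-1}\frac{|\log\alpha|}{q_m+|\log(1-\rho)|}.
\end{equation}
\end{Theorem}
\begin{proof}
Appendix~\ref{app:main} contains the remaining step, an application of bounded convergence.
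\end{proof}

\begin{remark}
Equations \eqref{eq:ratio} and \eqref{eq:formula} are the two conclusions of \cite[Thm.~4]{HNK}. That theorem assumes in addition that, for every $\epsilon>0$ and $m\in[M]$, the last $n$ with $|n^{-1}Z_{k+n-1}^{k,m}-q_m|>\epsilon$ has a finite mean when averaged over the prior on $k$. This condition serves to control the tail of the stopping time. Here the tail is controlled by \eqref{eq:truncation}, which comes from the geometric prior alone.
\end{remark}

\subsection{Extension to random propagation}

The strong law was needed only to identify the constant in \eqref{eq:formula}. Optimality itself holds whenever the delay diverges.

\begin{proposition}\label{prop:general}
Let $\rho_1\in(0,1]$ and the sets $\mathcal{A}_n$ be arbitrary. If each $f_1^{(a,o_m)}$ vanishes wherever $f_0$ does, then \eqref{eq:ratio} holds.
\end{proposition}
\begin{proof}
Almost surely, $f_0$ is positive at every observation, so every $\pi_n$ is positive by Bayes' rule. Hence $\TRP\to\infty$ almost surely as $\alpha\to0$, and $\ADD(\TRP)\to\infty$ by Fatou's lemma. Now divide \eqref{eq:gap} by $\ADD(\TRP)$.
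\end{proof}

\section{The rare event regime}\label{sec:rare}

A second motivation for threshold tests is offered in \cite[Thm.~1]{HNK}, following \cite[Thm.~2]{RAGHAVAN}. Let $T_{\mathrm{opt}}$ minimize the Bayes risk $B(T,c)\define\PFA(T)+c\,\ADD(T)$, and let $T_Q\define\inf\{n\in\mathbb{N}_0:\pi_n\leq Q\}$. The assertion is that, for a suitable $Q$, $T_{\mathrm{opt}}$ converges in probability to $T_Q$ as $\rho\to0$. With $c$ held fixed, this does not hold in the full generality of the model, even if $Q$ may depend on $\rho$.

\begin{proposition}\label{prop:rare}
For $c=1.1$, there is an instance of the model in which
\begin{equation*}
\liminf_{\rho\to0}\ \inf_{Q}\ \Prob(|T_{\mathrm{opt}}-T_Q|\geq1)\geq0.01.
\end{equation*}
\end{proposition}
\begin{proof}
The instance is constructed in Appendix~\ref{app:rare}.
\end{proof}

The example uses a time-varying sensor set. It makes no claim about fixed sensors, or about regimes in which $c$ varies with $\rho$.

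\section{Conclusion}\label{sec:conclusion}

The optimality theorem of Halme, Nitzan, and Koivunen was derived from one comparison inequality and the almost sure decay rate of the posterior probability. Applied to an arbitrary competitor, the inequality places the RP procedure within $1/\rho$ of the minimal ADD. Applied to a constant time, it removes the need for a rate of convergence. The argument uses the geometric prior with $\rho$ fixed, as in the original theorem. It does not replace \cite{TV,T17,T19} for heavy-tailed priors, and the bound $1/\rho$ is informative only when the delay is large compared with $1/\rho$.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:decay}, almost surely the $\pi_n$ are positive and tend to zero. Hence $\TRP$ is finite and tends to infinity as $\alpha\to0$. Once $\TRP\geq1$, its definition gives
\begin{equation*}
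|\log\pi_{\TRP-1}|<|\log\alpha|\leq|\log\pi_{\TRP}|.
\end{equation*}
Dividing by $\TRP$ and using \eqref{eq:decay} shows that $\TRP/|\log\alpha|\to1/(q_m+d)$ almost surely on $\{O=o_m\}$. Since $N/|\log\alpha|\to1/d\geq1/(q_m+d)$ and $t$ is finite,
\begin{equation*}
\frac{(\TRP\wedge N-t)^+}{|\log\alpha|}\longrightarrow\frac1{q_m+d}\quad\text{a.s.\ on }\{O=o_m\}.
\end{equation*}
The left side lies in $[0,1/d]$, so bounded convergence gives
\begin{equation*}
\frac{\ADD(\TRP\wedge N)}{|\log\alpha|}\longrightarrow\frac1M\sum_{m=0}^{M-1}\frac1{q_m+d}>0.
\end{equation*}
By \eqref{eq:gap} and \eqref{eq:truncation}, both $\ADD(\TRP)$ and $\inf_{T\in\Delta_\alpha}\ADD(T)$ are within $1/\rho$ of $\ADD(\TRP\wedge N)$. This proves \eqref{eq:ratio} and \eqref{eq:formula}.\hfill$\square$

\section{Proof of Proposition \ref{prop:rare}}\label{app:rare}

Take $M=\mfR=1$ and a single sensor at the origin that reports only in slot $1$. Its observation $X$ has densities $f_0(x)=1$ and $f_1(x)=2x$ on $[0,1]$.

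By \eqref{eq:prechange}, $\Prob(T>n,\ t=n+1)=\rho\,\Ex[\pi_n\one\{T>n\}]$. Summing over $n$ gives $\Prob(1\leq t\leq T)$. Also, $\ADD(T)=\sum_n\Ex[(1-\pi_n)\one\{T>n\}]$. Together these yield the classical representation
\begin{equation}\label{eq:risk}
B(T,c)=1-\rho+\Ex\Big[\sum_{n<T}g_n\Big],
\end{equation}
where $g_n\define c(1-\pi_n)-\rho\pi_n$. In this instance $\pi_0=1-\rho$ and
\begin{equation*}
1-\pi_1=\frac{2\rho(2-\rho)X}{(1-\rho)^2+2\rho(2-\rho)X}.
\end{equation*}
As $\rho\to0$, uniformly on $[0,1]$, the density of $X$ tends to $1$ and
\begin{equation*}
\frac{1-\pi_1}{\rho}\to4X,\qquad\frac{g_0}{\rho}\to0.1,\qquad\frac{g_1}{\rho}\to4.4X-1.
\end{equation*}

Consider the rule that stops in slot $1$ if $g_1\geq0$, and in slot $2$ otherwise. Since $\int_0^1\min\{0,4.4x-1\}\,dx=-5/44$, its risk is $1-\rho+\rho\,(0.1-5/44+o(1))$. For small $\rho$ this is less than $B(0,c)=1-\rho$. As $\mF_0$ is trivial, it follows that $T_{\mathrm{opt}}\geq1$.

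Let $E=\{0.23\leq X\leq0.24\}$, so that $\Prob(E)\to0.01$. For small $\rho$, both $g_1>0$ and $\pi_1>\pi_0$ hold on $E$. No data arrive after slot $1$, so $\pi_{n+1}=(1-\rho)\pi_n$ for $n\geq1$. Hence $g_n\geq g_1>0$ on $E$ for all $n\geq1$, and \eqref{eq:risk} forces $T_{\mathrm{opt}}=1$ almost surely on $E$. On the other hand, $T_Q=1$ requires $\pi_1\leq Q<\pi_0$, which is impossible on $E$. Thus $\Prob(|T_{\mathrm{opt}}-T_Q|\geq1)\geq\Prob(E)$ for every $Q$.\hfill$\square$

\end{document}
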